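# A polynomial price for anisotropic adaptation in errors-in-variables regression with unbounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chichignoud, Hoang, Pham Ngoc and Rivoirard showed that a multivariate regression function with errors in the covariates can be estimated at a point, adaptively over anisotropic Hölder classes, at a logarithmic price. We study how far their assumptions on the design density can be relaxed. We take smoothness indices in $(0,1]^d$, ordinary smooth errors of order $\nu>1$, and a design density bounded from below. The design need not be smooth, and if the smoothness of the regression function is known, it need not be bounded either. Adaptation, however, needs boundedness. When $d\ge2$, there are known designs with an arbitrarily weak pole under which every estimator loses a power of $n$ on one of two classes with the same effective smoothness. We also give an explicit condition on the exponents that can be attained simultaneously over all designs. It is sufficient for all centred noises with bounded conditional variance, and necessary for binary responses. For Gaussian noise, we prove necessity when the smoothness indices are close enough.

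**Keywords:** Adaptive estimation. Anisotropic regression. Deconvolution. Lower bounds. Measurement errors.

## 1 Introduction

We observe $n$ independent copies of $(W,Y)$, where
$$Y=m(X)+\varepsilon,\qquad W=X+\delta .$$
The covariate $X\in\mathbb R^d$ has density $f$. The error $\delta$ is independent of $(X,\varepsilon)$ and has a known density $g$. Its coordinates are independent and ordinary smooth of order $\nu>1$; Laplace errors have $\nu=2$. We assume that $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[\varepsilon^2|X]\le s^2$. Our lower bounds hold in two special cases:

- the *Gaussian model*, where $\varepsilon\sim\mathcal N(0,s^2)$ is independent of $X$;
- the *binary model*, where $Y\in\{-s,s\}$ and $|m|\le s$.

The aim is to estimate $m(x_0)$ at a fixed $x_0\in[0,1]^d$. The design belongs to the set $\mathbb F$ of densities such that $f\ge C_1$ on $[0,1]^d$, where $C_1\in(0,1)$.

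Kernel estimators for this problem go back to Fan and Truong (1993) and Fan and Masry (1992). In dimension one, Comte and Taupin (2007) gave an adaptive ratio estimator, and Delaigle et al. (2009) a local polynomial estimator. Chichignoud et al. (2017) treated the anisotropic Gaussian model. For unknown smoothness $\beta\in(0,1]^d$, they obtained the rate
$$\rho_\beta=\Big(\frac{\log n}{n}\Big)^{\bar\beta/(2\bar\beta+2\nu+1)},\qquad \frac1{\bar\beta}=\sum_{l=1}^d\frac1{\beta_l}.$$
Their proof estimates $mf$ and $f$ separately, so it requires both to be as smooth as $m$. Their constant depends on $\|f\|_\infty$.

A logarithm is the usual price of pointwise adaptation (Lepski, 1990). This remains so for anisotropic classes in white noise (Klutchnikoff, 2014), in anisotropic density deconvolution (Comte and Lacour, 2013), and in univariate regression with degenerate design (Gaïffas, 2007). Cai and Low (2005) related the price to a modulus of continuity between pairs of classes, and found polynomial prices for other classes in white noise. We know of no earlier result giving a polynomial price for anisotropic Hölder classes in the present model.

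We first show that the rate $\rho_\beta$ is attained adaptively for every bounded $f\in\mathbb F$, however rough. For known $\beta$, it is attained uniformly over all of $\mathbb F$. Our main result is that these two improvements cannot be combined. The obstruction is measured by
$$D(\beta,\gamma)=\sum_{l=1}^d\Big(\frac{1}{\beta_l\vee\gamma_l}+\frac{2\nu}{\beta_l\wedge\gamma_l}\Big).\tag{1}$$
On the diagonal, $1/(2+D(\beta,\beta))$ is the exponent of $\rho_\beta$. But $D(\beta,\gamma)>D(\beta,\beta)$ for any two distinct indices with $\bar\beta=\bar\gamma$. Over $\mathbb F$, we prove that exponents $r(\beta)$ are simultaneously attainable if and only if
$$r(\beta)\wedge r(\gamma)\le\frac1{2+D(\beta,\gamma)}\quad\text{for all }\beta,\gamma.\tag{2}$$
Necessity holds in the binary model, and for close pairs in the Gaussian model.

The lower bound compares two functions that oscillate in different directions. The design puts a small extra mass near the set where they cross. Small ripples on the functions then allow this mass to cancel the low frequencies of their difference. The remaining frequencies are high in every coordinate, and the measurement error hides them.

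Section 2 describes the estimators, Section 3 states the results, Section 4 gives some numerical values, and Section 5 contains the proofs.

**Notation.** For $\beta\in(0,1]^d$, $\mathbb H(\beta)$ is the class of functions on $\mathbb R^d$ such that $|m|\le L$ and $|m(x+te_l)-m(x)|\le L|t|^{\beta_l}$ for all $x,t,l$. We write $\lambda=(\log n)/n$ and $\mathcal Fh(t)=\int e^{-i\langle t,x\rangle}h(x)dx$. For $j\in\mathbb N^d$, we set $S_j=\sum_lj_l$. A *box of level $j$* is a cell of the dyadic partition of $[0,1]^d$ with sides $2^{-j_l}$. Minima and maxima of levels are taken coordinatewise. The oscillation of a function is its supremum minus its infimum. We fix $q\ge1$ and take $n$ large.

## 2 The estimation procedures

The procedures use $g,L,s,C_1$ and $q$. They do not use $f$ or $\|f\|_\infty$.

### 2.1 Local averages and family of estimators

We assume that $g=g_1\otimes\dots\otimes g_d$, that each $\mathcal Fg_l$ is continuously differentiable, and that for some $\nu>1$,
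$$c_g(1+|t|)^{-\nu}\le|\mathcal Fg_l(t)|\le C_g(1+|t|)^{-\nu},\qquad|(\mathcal Fg_l)'(t)|\le C_g(1+|t|)^{-\nu}.\tag{3}$$
For $\nu>1$, this follows from the assumptions of Chichignoud et al. (2017). It implies that $g$ is bounded.

Fix a smooth probability density with compact support in $(0,1)^d$. Let $K_R$ be its affine copy on a box $R$, normalized so that $\int K_R=|R|$. For a family $\mathcal R$ of $M$ boxes of the same level, each of volume $V$, set $K=\sum_{R\in\mathcal R}K_R$ and
$$\mathcal DK(w)=(2\pi)^{-d}\int e^{i\langle t,w\rangle}\frac{\mathcal FK(t)}{\mathcal Fg(-t)}dt .$$
Let $\hat A(\mathcal R,t)$ and $\hat B(\mathcal R)$ be the median-of-means estimators of the expectations of
$$\frac{(Y-t)\,\mathcal DK(W)}{MV}\qquad\text{and}\qquad\frac{\mathcal DK(W)}{MV}.$$
They are computed from half of the sample, with $\lceil8(q+3)\log n\rceil$ blocks.

Let $\mathcal J=\{j:2^{S_j}\le n\}$. For $j\in\mathcal J$, we define a step function $\hat m_j$ from the first half of the sample. On a box $R$ of level $j$, it equals $\hat A(\{R\},0)/(\hat B(\{R\})\vee C_1)$, truncated to $[-L,L]$. It estimates the weighted average
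$$\bar m_R=\frac{\int K_Rmf}{\int K_Rf}.$$
Proposition 1 shows that, with high probability, the error is at most $C_2\Gamma_j$, where $\Gamma_j=(\lambda2^{(2\nu+1)S_j})^{1/2}$.

For $\eta\in(0,1]$, let $j(\beta,\eta)$ be the level with coordinates $\lceil\beta_l^{-1}\log_2(1/\eta)\rceil$. A function in $\mathbb H(\beta)$ has oscillation at most $dL\eta$ on each box of this level.

### 2.2 Selection rule for bounded designs

Let $R_{j,j'}$ be the box of level $j\wedge j'$ containing $x_0$, and let $O(j,j')$ be the oscillation of $\hat m_j$ on this box. With $C_3=C_2+dL$, call $j\in\mathcal J$ *admissible* if
$$O(j',j)\le O(j,j')+2C_3(\Gamma_j+\Gamma_{j'})\quad\text{for all }j'\in\mathcal J.$$
Let $\hat j$ be an admissible level minimizing $S_j$, or $0$ if there is none. Like the rule of Goldenshluger and Lepski (2011), this rule compares $j$ and $j'$ through $j\wedge j'$. It compares oscillations, because weighted averaging operators do not commute.

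### 2.3 Selection rule for arbitrary designs

Let $\mathcal B\subset(0,1]^d$, and let $r:\mathcal B\to(0,\infty)$ satisfy (2). Let $\ell$ be the smallest integer with $(2\nu)^\ell>\log_2n$. For each integer $0\le k\le\log_2n$, set
$$\eta=2^{-k},\qquad\omega=A_0\eta,\qquad\mathcal J_k=\{j(\beta,\eta):\beta\in\mathcal B,\ \lambda^{r(\beta)}\le\eta\},$$
where $A_0$ is a large constant fixed in the proof.

Two levels $j,j'\in\mathcal J_k$ play a *duel* if $|\hat m_j(x_0)-\hat m_{j'}(x_0)|\ge(2\ell+3)\omega$. Lemma 1, applied on $R_{j,j'}$, then provides a family $\mathcal R$ and a number $t$. On the boxes of $\mathcal R$, one of the two step functions is at least $t+\omega/2$ and the other is at most $t-\omega/2$. The larger one wins if $\hat A(\mathcal R,t)>0$, and loses otherwise. Here $\hat A$ is computed from the second half of the sample. Such tournaments follow Birgé (2006).

Let $\tilde m_k=\hat m_j(x_0)$ for a level $j\in\mathcal J_k$ that loses no duel, or $0$ if there is none. Let $I_k$ be the interval with centre $\tilde m_k$ and radius $(2\ell+4)A_02^{-k}$. Following Goldenshluger and Nemirovski (1997), we take for $\tilde m$ a point of the last nonempty intersection $I_0\cap\dots\cap I_k$, truncated to $[-L,L]$.

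## 3 Rates of convergence

Assumption (3) is in force throughout. The constants in the upper bounds depend only on $d,g,L,s,C_1$ and $q$.

### 3.1 Known smoothness or bounded design

**Theorem 1.** *For all $\beta\in(0,1]^d$, $m\in\mathbb H(\beta)$ and $f\in\mathbb F$,*
$$\mathbb E|\hat m_{j(\beta,\rho_\beta)}(x_0)-m(x_0)|^q\le C\rho_\beta^q,\qquad\mathbb E|\hat m_{\hat j}(x_0)-m(x_0)|^q\le C\|f\|_\infty^q\,\rho_\beta^q .$$

The second bound is the rate of Theorem 3 of Chichignoud et al. (2017), with no regularity assumption on $f$.

### 3.2 Lower bound

For $\beta,\gamma\in(0,1]^d$, set
$$u=\sum_l\Big(\frac1{\beta_l}-\frac1{\gamma_l}\Big)_+,\qquad u'=\sum_l\Big(\frac1{\gamma_l}-\frac1{\beta_l}\Big)_+ .$$
Then
$$D(\beta,\gamma)=D(\beta,\beta)+2\nu u'-u=D(\gamma,\gamma)+2\nu u-u'.\tag{4}$$
We call $\beta$ and $\gamma$ *close* if $\nu(u\vee u')\le1$ and $\nu|u-u'|<\nu-1$. Define
$$\mathsf R_n(f)=\inf_{\hat m}\ \sup_{m\in\mathbb H(\beta)\cup\mathbb H(\gamma)}\mathbb E|\hat m-m(x_0)|^q,$$
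where the estimator may depend on $f$.

**Theorem 2.** *Suppose that $D:=D(\beta,\gamma)>D(\beta,\beta)\vee D(\gamma,\gamma)$. Consider either the binary model, or the Gaussian model with $\beta$ and $\gamma$ close. Set $\kappa=6\nu(u\vee u')/(\nu-1)$.*

*(i) There is a fixed $f\in\mathbb F$, with $f(x)\le C(1+|x-x_0|^{-\kappa})$, such that*
$$\limsup_n\ n^{q/(2+D)}\,\mathsf R_n(f)>0 .$$

*(ii) There are $f_n\in\mathbb F$, with $\|f_n\|_\infty\le Cn^{\kappa/(4+2D)}$, such that $\liminf_n n^{q/(2+D)}\mathsf R_n(f_n)>0$.*

If $\gamma\ne\beta$ and $\bar\gamma=\bar\beta$, then $u=u'>0$ and $D=D(\beta,\beta)+(2\nu-1)u$. When $d\ge2$ and $\beta\neq(1,\dots,1)$, such indices $\gamma$ exist with $u$ arbitrarily small. Taking $\kappa<d/p$ gives the following.

**Corollary 1.** *In the Gaussian model, let $d\ge2$, $\beta\ne(1,\dots,1)$ and $1\le p<\infty$. There are $\gamma$ with $\bar\gamma=\bar\beta$, a density $f\in\mathbb F\cap L^p$ and $\epsilon>0$ such that $\mathsf R_n(f)\ge n^\epsilon\rho_\beta^q$ for infinitely many $n$.*

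Under this same design, each of the two classes can be estimated separately at rate $\rho_\beta$, by Theorem 1. So boundedness of the design cannot be weakened to any finite integrability. Theorem 2(ii) also shows that, for $d\ge2$, some positive power of $\|f\|_\infty$ is necessary in the adaptive bound of Theorem 1.

### 3.3 The attainable exponents

**Theorem 3.** *Let $\mathcal B\subset(0,1]^d$ and $r:\mathcal B\to(0,\infty)$.*

*(i) If (2) holds on $\mathcal B$, then for every $\beta\in\mathcal B$,*
$$\sup_{m\in\mathbb H(\beta),\,f\in\mathbb F}\mathbb E|\tilde m-m(x_0)|^q\le C(\log\log n)^q\Big(\frac{\log n}n\Big)^{qr(\beta)}.$$

*(ii) Conversely, suppose that in the binary model some estimator makes this supremum at most $n^{-qr(\beta)+o(1)}$ for every $\beta\in\mathcal B$. Then (2) holds on $\mathcal B$. The same is true in the Gaussian model if all pairs in $\mathcal B$ are close.*

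By (4), two indices cause a polynomial price, in the cases covered by (ii), exactly when $u'<2\nu u$ and $u<2\nu u'$. There is no such price for $d=1$ or along the isotropic scale.

**Corollary 2.** *Let $d\ge2$ and $\mathcal B=(0,1]^d$. Among exponents that depend only on $\bar\beta$, the largest one attainable over $\mathbb F$ and over all noise laws of Section 1 is*
$$r^*(\beta)=\frac{\bar\beta}{2\bar\beta+4\nu-(2\nu-1)d\bar\beta}.$$

Indeed,
$$D(\beta,\gamma)=2\nu\Big(\frac1{\bar\beta}+\frac1{\bar\gamma}\Big)-(2\nu-1)\sum_l\frac1{\beta_l\vee\gamma_l},$$
and the last sum is at least $d$. So $r^*$ satisfies (2). Equality holds for $\beta=(b,1,\dots,1)$ and $\gamma=(1,b,1,\dots,1)$, and such pairs cover all values of $\bar\beta$.

**Remark 1.** Our upper and lower bounds differ by logarithmic factors. We do not determine the exponent for distant pairs in the Gaussian model, where the data also carry information on $m^2f,m^3f,\dots$

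## 4 Numerical values

The table gives the minimax exponents over $\mathbb F$ for Laplace errors and $d=2$. They are computed from (1).

| $\beta$ | $\gamma$ | Worse of the two classes | Union of the classes | Lower bound proved in |
|---|---|---|---|---|
| $(1/2,1/2)$ | $(1,1)$ | $1/22$ | $1/22$ | both models |
| $(2/3,1)$ | $(1,2/3)$ | $2/29$ | $1/16$ | both models |
| $(1/2,1)$ | $(1,1/2)$ | $1/17$ | $1/20$ | binary model |
| $(1/10,1)$ | $(1,1/10)$ | $1/57$ | $1/84$ | binary model |

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In the lower bounds, they may also depend on $\beta,\gamma$ and $x_0$.

### 5.1 Proofs of theorems

#### 5.1.1 Proof of Theorem 1

Let $\Omega_n$ be the event of Proposition 1. Its complement contributes at most $(2L)^qn^{-q}$ to the risks, so we work on $\Omega_n$.

Let $j=j(\beta,\rho_\beta)$. Then $j\in\mathcal J$ and $\rho_\beta\le\Gamma_j\le C\rho_\beta$. Each $\bar m_R$ is an average of $m$ on $R$, so
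$$\sup_{[0,1]^d}|\hat m_j-m|\le C_3\Gamma_j .$$
This proves the first bound.

For any $j'\in\mathcal J$, let $O$ be the oscillation of $m$ on $R_{j,j'}$. Then
$$O(j,j')\ge O-2C_3\Gamma_j,\qquad O(j',j)\le O+2C_2\Gamma_{j'} .$$
Hence $j$ is admissible and $\Gamma_{\hat j}\le\Gamma_j$. From now on take $j'=\hat j$ and $R=R_{j,\hat j}$. Since $\hat j$ is admissible,
$$O\le O(\hat j,j)+C\Gamma_j.\tag{5}$$

Let $I=\{l:j_l>\hat j_l\}$. The boxes of level $j$ in $R$ have the full length of $R$ in the coordinates outside $I$. So on $R$ we have $|m(x)-a(x_I)|\le dL\Gamma_j$, where $a$ is obtained by freezing those coordinates at $x_0$. The oscillation of $a$ is at most $O$.

The boxes $R'\subset R$ of level $\hat j$ have the full length of $R$ in the coordinates of $I$. With $\vartheta=C_1/\|f\|_\infty$,
$$\frac{K_{R'}f}{\int K_{R'}f}\ge\vartheta\,\frac{K_{R'}}{|R'|},$$
and the $x_I$-marginal of the right side does not depend on $R'$. By Doeblin's coupling argument, the weighted averages of $a$ on these boxes differ by at most $(1-\vartheta)O$. Therefore
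$$O(\hat j,j)\le(1-\vartheta)O+C\Gamma_j .$$
Together with (5), this gives $O\le C\Gamma_j/\vartheta$. Finally, $|\hat m_{\hat j}(x_0)-m(x_0)|\le O+C_2\Gamma_j$. $\square$

#### 5.1.2 Proof of Theorem 2

We translate $x_0$ to the origin. Set
$$\varpi(x)=\prod_l(1+x_l^2),\qquad\|F\|_\varpi^2=\int|F|^2\varpi .$$
Let $f_*$ be the convolution of the uniform density on a slightly enlarged cube with a product Fejér kernel of large bandwidth. It is a bounded density with compactly supported Fourier transform. It satisfies $f_*\ge c/\varpi$ everywhere, and $f_*\ge C_1'$ on the cube for some $C_1'>C_1$.

Let $v_0=\lceil2+D\rceil$. Fix a real Schwartz function $\psi$ with $|\psi|\le\psi(0)=1$ and spectrum in $[-1/(4v_0),1/(4v_0)]^d$. For small $\Delta>0$, put
$$H_l=\Delta^{1/(\beta_l\vee\gamma_l)},\qquad h_l=\Delta^{1/(\beta_l\wedge\gamma_l)},\qquad\psi_H(x)=\psi(x_1/H_1,\dots,x_d/H_d).$$
Note that $\prod_lH_lh_l^{2\nu}=\Delta^D$. For two functions $m_0,m_1$, write
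$$T_v(F)=\big\|\big((m_0^v-m_1^v)F\big)*g\big\|_\varpi .$$

Proposition 2 provides $\zeta\in(0,1)$, functions $m_0,m_1,\Psi_\Delta$, and a box $Q_\Delta$. Choose $\Delta_1>\Delta_2>\cdots$ with $\Delta_1$ small, decreasing so fast that $Q_{\Delta_{i+1}}\subset Q_{\Delta_i}$ and
$$\Delta_i^{-3\zeta}|Q_{\Delta_{i+1}}|+\sum_{i'>i}\Delta_{i'}^{1-\zeta}\le\Delta_i^{2+D}.\tag{6}$$
Define
$$f=\frac{f_*}{Z}\Big(1+\sum_i\Psi_{\Delta_i}\mathbf 1_{Q_{\Delta_i}\setminus Q_{\Delta_{i+1}}}\Big),$$
where $Z$ is the normalizing constant. By Proposition 2(b), $1\le Z\le1+C\Delta_1^{1-\zeta}$. So $f\in\mathbb F$ and $f\ge f_*/2$. On $Q_{\Delta_i}\setminus Q_{\Delta_{i+1}}$ we have $|x|\le C\Delta_i^{1/2}$, hence $f\le C\Delta_i^{-3\zeta}\le C|x|^{-6\zeta}$. Since $6\zeta\le\kappa$, this gives the stated bound on $f$.

Fix $\Delta=\Delta_i$ and the corresponding $m_0,m_1$. Lemma 2(i) and Proposition 2(a) give
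$$T_v(F)\le C\Delta^v\int|\psi_H|\,\varpi\,|F|,\tag{7}$$
with $C$ independent of $v$. Consider $F=Zf-f_*(1+\Psi_\Delta)$. It vanishes on $Q_{\Delta_i}\setminus Q_{\Delta_{i+1}}$, and it is negligible elsewhere:

- Outside $Q_{\Delta_i}$, the function $|\psi_H|\varpi$ is smaller than any power of $\Delta$, while $\int|F|\le C\Delta^{-3\zeta}$.
- On $Q_{\Delta_{i+1}}$, the function $|\psi_H|\varpi$ is bounded, and the integral of $|F|$ is at most $C\Delta^{2+D}$ by (6).

Thus $T_v(F)\le C\Delta^{2+D}$. By Proposition 2(c), $T_v(f)\le C\Delta^{1+D/2}$ for $v=1$ in the binary model, and for all $v\le v_0$ in the Gaussian model. Moreover, (7) gives $\sum_{v>v_0}T_v(f)\le C\Delta^{2+D}$.

By Lemma 3, the laws $P_0,P_1$ of one observation satisfy $\chi^2(P_0,P_1)\le C\Delta^{2+D}$. For $n=\lfloor\Delta^{-2-D}\rfloor$, the $\chi^2$-divergence between the two samples is therefore bounded. Since $m_0(0)-m_1(0)\ge2c_0\Delta$, the two-point method (Tsybakov, 2009, Theorem 2.2) gives $\mathsf R_n(f)\ge c\Delta^q$. This proves (i).

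For (ii), apply the same argument with $\Delta=n^{-1/(2+D)}$ and $f_n$ proportional to $f_*(1+\Psi_\Delta\mathbf 1_{Q_\Delta})$. $\square$

#### 5.1.3 Proof of Theorem 3

(i) Put $G(j,j')=S_{j\wedge j'}+2\nu S_{j\vee j'}$. Let $j=j(\beta,\eta)$ and $j'=j(\gamma,\eta)$ belong to $\mathcal J_k$, with $\lambda^{r(\beta)}\vee\lambda^{r(\gamma)}\le\eta$. Condition (2) gives $\lambda\le\eta^{2+D(\beta,\gamma)}$. Since $2^{G(j,j')}\le C\eta^{-D(\beta,\gamma)}$, we obtain
$$\lambda\,2^{G(j,j')}\le C\eta^2\quad\text{for all }j,j'\in\mathcal J_k.\tag{8}$$
Taking $j'=j$ shows that $\Gamma_j\le C\eta$ and $\mathcal J_k\subset\mathcal J$.

Now let $m\in\mathbb H(\beta)$, and let $k^*$ be the largest $k$ with $2^{-k}\ge\lambda^{r(\beta)}$. Fix $k\le k^*$ and $j=j(\beta,\eta)\in\mathcal J_k$. On $\Omega_n$, we have $\sup_{[0,1]^d}|\hat m_j-m|\le C_4\eta$ for a constant $C_4$.

Consider a duel involving $j$, conditionally on the first half of the sample. By Lemma 1 and (8), its family satisfies $MV^{2\nu+1}\ge c\lambda/\eta^2$. By Proposition 1, with probability at least $1-n^{-q-3}$, the statistic $\hat A(\mathcal R,t)$ is within $C_5\eta$ of
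$$\frac1{MV}\int K(m-t)f .$$
The constants $C_4$ and $C_5$ do not depend on $A_0$. Fix $A_0>2C_4+2C_5/C_1$. Then this integral has the sign of $\hat m_j-t$ on $\mathcal R$, and its modulus is at least $C_1(A_0/2-C_4)\eta>C_5\eta$. So $j$ wins the duel.

There are $O(\log^{d+1}n)$ such duels over all $k\le k^*$. Outside an event of probability $2n^{-q}$, the event $\Omega_n$ holds and the level $j(\beta,2^{-k})$ wins all its duels, for each such $k$. Any other undefeated level has then not played against it. Hence $|\tilde m_k-m(x_0)|\le(2\ell+3)\omega+C_4\eta$, so $m(x_0)\in I_k$ for all $k\le k^*$. It follows that
$$|\tilde m-m(x_0)|\le2(2\ell+4)A_02^{-k^*}\le C(\log\log n)\lambda^{r(\beta)} .$$

(ii) We first treat $\gamma=\beta$, with the notation of Section 5.1.2. Take $f=f_*$ and
$$m_0=-m_1=c_0\Delta\,\psi_H\cos\Big(\sum_lx_l/H_l\Big).$$
For small $c_0$, these functions are in $\mathbb H(\beta)$ by (11) below. Their even powers coincide. Odd powers of the cosine contain only the frequencies $(k/H_l)_l$ with $k$ odd. Lemma 2(ii) for $v\le v_0$, and (7) for $v>v_0$, give $\sum_vT_v(f_*)\le C\Delta^{1+D(\beta,\beta)/2}$. The two-point method then yields $r(\beta)\le1/(2+D(\beta,\beta))$ in both models.

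This implies (2) whenever $D(\beta,\gamma)\le D(\beta,\beta)\vee D(\gamma,\gamma)$. For the other pairs, (2) follows from Theorem 2. $\square$

### 5.2 Statements and proofs of auxiliary results

#### 5.2.1 Statements and proofs of propositions

**Proposition 1.** *Let $|m|\le L$, $|t|\le L$ and $f\in\mathbb F$. With probability at least $1-n^{-q-3}$,*
$$\Big|\hat A(\mathcal R,t)-\frac1{MV}\int K(m-t)f\Big|\le C\sqrt{\frac{\lambda}{MV^{2\nu+1}}}.$$
*Moreover, there is an event $\Omega_n$ of probability at least $1-n^{-q}$ on which $|\hat m_j-\bar m_R|\le C_2\Gamma_j$ on $R$, for all $j\in\mathcal J$ and all boxes $R$ of level $j$.*

**Proof.** Fourier inversion gives $\mathbb E[\mathcal DK(W)|X,\varepsilon]=K(X)$. Let $j$ be the level of $\mathcal R$. By (3),
$$\frac1{|\mathcal Fg(t)|}\le CV^{-\nu}\prod_l(1+2^{-j_l}|t_l|)^{\lceil\nu\rceil}.$$
The derivatives of the $K_R$ have disjoint supports, so Plancherel's identity gives $\|\mathcal DK\|_2^2\le CMV^{1-2\nu}$. Conditioning on $X$,
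$$\mathbb E[(Y-t)^2\mathcal DK(W)^2]\le(4L^2+s^2)\|g\|_\infty\|\mathcal DK\|_2^2 .$$
No upper bound on $f$ is needed here.

For variables of variance $\sigma^2$, Chebyshev's and Hoeffding's inequalities show that our median of means has error at most $C\sigma\sqrt\lambda$ with probability at least $1-n^{-q-3}$ (see Lugosi and Mendelson, 2019). This proves the first claim, and the same bound holds for $\hat B$.

For a single box, the target $B$ of $\hat B$ is at least $C_1$, and the target $A$ of $\hat A$ satisfies $|A|\le LB$. So the ratio has error at most $(|\hat A-A|+L|\hat B-B|)/C_1$. A union bound over the $O(n\log^dn)$ boxes completes the proof. $\square$

The next proposition is the construction behind Theorem 2. It uses the notation of Section 5.1.2.

**Proposition 2.** *Under the assumptions of Theorem 2, there are $c_0>0$ and $\zeta\in(0,1)$, with $6\zeta\le\kappa$, for which the following holds. Set*
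$$Q_\Delta=\{x:|x_l|\le\Delta^{-(1-\zeta)/d}H_l\text{ for all }l\}\subset[-\sqrt\Delta,\sqrt\Delta]^d .$$
*For all small $\Delta$, there are $m_0\in\mathbb H(\beta)$, $m_1\in\mathbb H(\gamma)$ and $\Psi_\Delta\ge0$ such that:*

*(a) $m_0(0)-m_1(0)\ge2c_0\Delta$ and $|m_0|,|m_1|\le\Delta|\psi_H|$;*

*(b) $\Psi_\Delta\le C\Delta^{-3\zeta}$ and $\int_{Q_\Delta}\Psi_\Delta\le C\Delta^{1-\zeta}$;*

*(c) $T_v(f_*(1+\Psi_\Delta))\le C\Delta^{1+D/2}$, for $v=1$ in the binary model and for $1\le v\le v_0$ in the Gaussian model.*

**Proof.** By (4), $u$ and $u'$ are positive. So $d\ge2$, and both $I=\{l:\beta_l\le\gamma_l\}$ and its complement $I'$ are nonempty. Exchanging $\beta$ and $\gamma$ if necessary, we assume that $u\ge u'$. Set
$$\iota=0,\quad\zeta=\frac{\nu u'}{\nu u+\nu-1}\quad\text{(binary)},\qquad\qquad\iota=1,\quad\zeta=\frac{\nu u}{\nu u'+\nu-1}\quad\text{(Gaussian)}.$$
In both cases $0<\zeta<1$ and $6\zeta\le\kappa$. With $N=\lceil\Delta^{-\zeta}\rceil$, we have
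$$N(N^{u+1}\Delta^{u'})^{-\nu}\le1,\qquad\iota\,N(N^{u'+1}\Delta^{u})^{-\nu}\le1.\tag{9}$$

*Step 1: trigonometric polynomials.* We first work on the torus with coordinates $\theta_1,\dots,\theta_4$, and denote the mean by $\langle\cdot\rangle$. Put
$$\tau=\theta_1-\theta_2,\quad\sigma=\sin^2\frac\tau2,\quad B=\cos\theta_1-\cos\theta_2,\quad z=\cos\theta_3-\iota\cos\theta_4 ,$$
and let
$$J=N^{-3}\Big(\frac{\sin(N\tau/2)}{\sin(\tau/2)}\Big)^6 .$$
This Jackson kernel has degree $3N-3$. It satisfies $J\le\min(N^3,N^{-3}\sigma^{-3})$, and $J\ge cN^3$ for $|\tau|\le1/N$. Hence $\mu_i:=\langle J\sigma^i\rangle\asymp N^{2-2i}$ for $i=0,1,2$. Define
$$U_0=\cos\theta_1+\frac\alpha N\cos\theta_3,\qquad U_1=\cos\theta_2+\iota\frac\alpha N\cos\theta_4,\qquad\Psi=J\Big(1+N^2\sigma-\frac N2Bz\Big),$$
where
$$\alpha=\frac4{1+\iota}\cdot\frac{1/2+\mu_1+N^2\mu_2}{\mu_1}\asymp1 .$$
Since $|B|\le2\sqrt\sigma$ and $|z|\le2$,
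$$0\le\Psi\le2J(1+N^2\sigma)\le CN^3.\tag{10}$$

For $v\le v_0$, let $E_v=(U_0^v-U_1^v)(1+\Psi)$. Its Fourier coefficients $\hat E_v(k)$, $k\in\mathbb Z^4$, vanish unless
$$|k_1+k_2|,\ |k_3|,\ |k_4|\le v_0+1,\qquad|k_1|,\ |k_2|\le3N+v_0 .$$
When $\iota=0$, they also vanish unless $k_4=0$. We claim the following.

- **(E1)** $|\hat E_v(k)|\le CN$ for all $k$.
- **(E2)** $|\hat E_v(k_1,k_2,0,0)|\le C(1+|k_1|)$.
- **(E3)** $\hat E_1(k_1,k_2,0,0)=0$ if $k_1k_2=0$.
- **(E4)** $\hat E_v(0)=0$ if $\iota=1$.

For (E1), note that $|E_v|\le C|E_1|$, and that $U_0-U_1=B+\alpha z/N$ is bounded by $C\min\{1,(1+N^2\sigma)/N\}$. By (10),
$$\langle|E_1|\rangle\le C+CN^{-1}\langle J(1+N^2\sigma)^2\rangle\le CN .$$

Next, the mean of $E_1$ over $(\theta_3,\theta_4)$ is $B\,\Phi(\tau)$, where
$$\Phi=1+J\big(1+N^2\sigma-\alpha(1+\iota)/4\big).$$
The choice of $\alpha$ gives $\langle\sigma\Phi\rangle=0$, and we have $\langle\sigma|\Phi|\rangle\le C$. As $\Phi$ is even,
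$$\hat E_1(k_1,k_2,0,0)=\tfrac12\big\langle\Phi\,(\cos k_2\tau-\cos k_1\tau)\big\rangle\,\mathbf 1_{|k_1+k_2|=1}.$$
Since $1-\cos\tau=2\sigma$, this proves (E3). The inequality $|\cos k\tau-\cos(k+1)\tau|\le2(2k+1)\sigma$, valid for $k\ge0$, proves (E2) for $v=1$.

For $v\ge2$, write
$$E_v=E_1\Big(\sum_{i<v}\cos^i\theta_1\cos^{v-1-i}\theta_2+O(1/N)\Big).$$
The remainder contributes $O(1)$ to each coefficient, since $\langle|E_1|\rangle\le CN$. The main term gives a fixed linear combination of neighbouring coefficients of $E_1$. So (E2) follows.

Finally, when $\iota=1$, exchanging $(\theta_1,\theta_3)$ with $(\theta_2,\theta_4)$ preserves $\Psi$ and changes the sign of $E_v$. This gives (E4).

*Step 2: the functions.* We make $\theta$ an affine function of $x$, with $\theta(0)=(0,\pi,0,0)$. For a large constant $A$, the coefficients of $x_l$ are:

| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
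|---|---|---|---|---|
| $l\in I$ | $A^2/h_l$ | $1/H_l$ | $A^3N^{1/\beta_l}/h_l$ | $A/H_l$ |
| $l\in I'$ | $1/H_l$ | $A^2/h_l$ | $A/H_l$ | $A^3N^{1/\gamma_l}/h_l$ |

Set
$$m_i(x)=c_0\Delta\,\psi_H(x)\,U_i(\theta(x)),\qquad\Psi_\Delta(x)=\Psi(\theta(x)).$$
For any $\epsilon>0$ and $b\in(0,1]$,
$$|F|\le\epsilon\ \text{ and }\ |\partial_lF|\le\epsilon^{1-1/b}\quad\Longrightarrow\quad|F(x+te_l)-F(x)|\le2|t|^b,\tag{11}$$
as one sees by comparing $|t|$ with $\epsilon^{1/b}$. We have $\Delta^{1/\beta_l}=h_l$ on $I$ and $\Delta^{1/\beta_l}=H_l$ on $I'$. So, up to constant factors, (11) applies with $b=\beta_l$ to the two terms of $m_0$, with $\epsilon=\Delta$ and $\epsilon=\Delta/N$ respectively. The same holds for $m_1$ with $b=\gamma_l$. For small $c_0$, we get $m_0\in\mathbb H(\beta)$, $m_1\in\mathbb H(\gamma)$ and (a).

The majorant $2J(1+N^2\sigma)$ in (10) has mean $O(N^2)$. It is periodic in each $x_l$, with period at most $H_l$. Since $\prod_lH_l\le\Delta^2$,
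$$\int_{Q_\Delta}\Psi_\Delta\le CN^2|Q_\Delta|\le C\Delta^{-2\zeta}\Delta^{2-(1-\zeta)}=C\Delta^{1-\zeta}.$$
This proves (b).

*Step 3: the frequencies.* Let $\xi_l(k)$ be the coefficient of $x_l$ in $\sum_ik_i\theta_i$. Consider any $k\ne0$ with
$$|k_1+k_2|,\ |k_3|,\ |k_4|\le2v_0+2,\qquad|k_1|,\ |k_2|\le8N .$$
This range contains the nonzero indices of $E_v$ and their nonzero differences. For $l\in I$,
$$\xi_l(k)=k_3\frac{A^3N^{1/\beta_l}}{h_l}+k_1\frac{A^2}{h_l}+k_4\frac A{H_l}+\frac{k_2}{H_l}.$$
Recall that $h_l\le H_l$, $N^{1/\beta_l}\ge N$ and $|k_2|\le|k_1|+2v_0+2$. If $A$ is large in terms of $v_0$, the first nonzero term is therefore at least twice the sum of the later ones in modulus. Hence
$$|\xi_l(k)|\ge\frac{1+|k_1|}{H_l},\qquad|\xi_l(k)|\ge\frac{|k_1|}{h_l},\qquad|\xi_l(k)|\ge\frac{N^{1/\beta_l}}{h_l}\ \text{ if }k_3\ne0 .$$
For $l\in I'$, the same bounds hold with $k_2,k_4,\gamma_l$ in place of $k_1,k_3,\beta_l$. In particular, the frequencies satisfy the separation conditions of Lemma 2(ii).

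Put $\Pi(k)=\prod_lh_l|\xi_l(k)|$. We have
$$\prod_I\frac{h_l}{H_l}=\Delta^u,\quad\prod_{I'}\frac{h_l}{H_l}=\Delta^{u'},\quad\sum_I\frac1{\beta_l}\ge u+1,\quad\sum_{I'}\frac1{\gamma_l}\ge u'+1 .$$
It follows that
$$\Pi(k)\ge\begin{cases}N^{u+1}\Delta^{u'}(1+|k_2|)&\text{if }k_3\ne0,\\ N^{u'+1}\Delta^{u}(1+|k_1|)&\text{if }k_4\ne0,\\ |k_1k_2|&\text{if }k_3=k_4=0\text{ and }k_1k_2\ne0,\\ \Delta^{u}&\text{if }k_3=k_4=0\text{ and exactly one of }k_1,k_2\text{ is }0.\end{cases}$$

We now bound $\sum_k|\hat E_v(k)|^2\Pi(k)^{-2\nu}$ for the values of $v$ in (c). The index $k=0$ is absent, by (E3) or (E4). For each value of $k_1$, or of $k_2$, there are $O(1)$ indices.

- The first two cases contribute $O(1)$, by (E1) and (9).
- The third case contributes at most $C\sum_{k\ge1}k^{2-4\nu}<\infty$, by (E2).
- The fourth case contributes nothing if $v=1$, by (E3). If $v\ge2$, it contains $O(1)$ indices and contributes at most $C\Delta^{-2\nu u}\le C\Delta^{-2}$, by (E2) and closeness.

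So the sum is at most $C\Delta^{2-2v}$.

Finally,
$$(m_0^v-m_1^v)f_*(1+\Psi_\Delta)=(c_0\Delta)^v\,\varphi\,E_v(\theta(x)),\qquad\varphi=\psi_H^vf_* .$$
For small $\Delta$, the function $\varphi$ meets the conditions of Lemma 2(ii), and $\|\varphi\|_\varpi^2\le C\prod_lH_l$. Hence
$$T_v\big(f_*(1+\Psi_\Delta)\big)^2\le C\Delta^{2v}\prod_lH_lh_l^{2\nu}\cdot\Delta^{2-2v}=C\Delta^{2+D}.\qquad\square$$

#### 5.2.2 Appendix

The first lemma explains why $D(\beta,\gamma)$ also governs the upper bound. Its count of empty boxes is Bakhvalov's classical device from numerical integration.

**Lemma 1.** *Let $j,j'\in\mathcal J$, and let $R$ be a box of level $j\wedge j'$. Let $a$ and $b$ be functions on $R$ that are constant on boxes of levels $j$ and $j'$ respectively, with $\sup_R|a-b|\ge(2\ell+3)\omega$. Then there are a number $t$ and $M$ boxes in $R$ of a common level, each of volume $V$, with two properties. On the union of these boxes, one of the functions is at least $t+\omega/2$ and the other is at most $t-\omega/2$. Moreover,*
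$$MV^{2\nu+1}\ge c\,2^{-\max\{G(j,j),\,G(j',j'),\,G(j,j')\}},$$
*where $c$ depends only on $\nu$.*

**Proof.** Call the $P$ boxes of level $j$ in $R$ *columns*, and the $P'$ boxes of level $j'$ *rows*. Each column meets each row in a box of volume $|R|/(PP')$. We have
$$2^{-G(j,j)}=\Big(\frac{|R|}P\Big)^{2\nu+1},\quad2^{-G(j',j')}=\Big(\frac{|R|}{P'}\Big)^{2\nu+1},\quad2^{-G(j,j')}=\frac{|R|^{2\nu+1}}{(PP')^{2\nu}} .$$
Let $\mu_a$ and $\mu_b$ be medians of $a$ and $b$. If $\mu_a\ge\mu_b+\omega$, take the intersections on which $a\ge\mu_a$ and $b\le\mu_b$. There are at least $PP'/4$ of them, which suffices. The case $\mu_b\ge\mu_a+\omega$ is symmetric.

Otherwise $|\mu_a-\mu_b|<\omega$, and one of the functions deviates from its median by at least $(\ell+1)\omega$. After exchanging the functions or changing both signs, we may assume that $\max a\ge\mu_a+(\ell+1)\omega$. For $0\le i\le\ell$, the number $t_i=\max a-i\omega$ exceeds both medians.

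For even $i$, let $z_i$ be the proportion of columns on which $a\ge t_i$. For odd $i$, let it be the proportion of rows on which $b\ge t_i$. Then $z_i\le1/2$ and $z_0\ge1/n$. There is some $i<\ell$ such that
$$z_i>0\quad\text{and}\quad z_i\ge z_{i+1}^{2\nu}.$$
Indeed, otherwise induction would give $1/n\le z_0\le2^{-(2\nu)^\ell}$, contrary to the choice of $\ell$. We treat even $i$, the odd case being symmetric, and take $t=t_i-\omega/2$.

If $z_{i+1}=0$, a single column on which $a\ge t_i$ suffices. Otherwise, $b\ge t_{i+1}$ on exactly $N=z_{i+1}P'$ rows, with $1\le N\le P'/2$. Choose a power of two $N'$ with $2N\le N'<4N$, so that $N'\le P'$. Some level between $j\wedge j'$ and $j'$ divides $R$ into $N'$ boxes. At least half of these contain none of the $N$ rows. Intersect them with the $z_iP$ columns on which $a\ge t_i$. This gives $M\ge z_iPN'/2$ and $V=|R|/(PN')$, so
$$MV^{2\nu+1}\ge\frac{z_i}{2(4z_{i+1})^{2\nu}}\cdot\frac{|R|^{2\nu+1}}{(PP')^{2\nu}}\ge c\,2^{-G(j,j')}.\qquad\square$$

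The last two lemmas use the heavy-tailed reference density and the weighted Plancherel argument of Fan (1991).

**Lemma 2.** *(i) For every $F$, $\|F*g\|_\varpi\le C\int|F|\varpi$.*

*(ii) Let $\varphi$ be a Schwartz function with spectrum in $\prod_l[-1/(3H_l),1/(3H_l)]$. Let $\xi(k)$ be finitely many frequencies such that $|\xi_l(k)|\ge1/H_l$ for all $l$. Suppose that any two of them differ by at least $1/H_l$ in some coordinate $l$. Then*
$$\Big\|\Big(\varphi\sum_kc_ke^{i\langle\xi(k),\cdot\rangle}\Big)*g\Big\|_\varpi^2\le C\|\varphi\|_\varpi^2\sum_k|c_k|^2\prod_l|\xi_l(k)|^{-2\nu}.$$

**Proof.** By Plancherel's identity,
$$\|F\|_\varpi^2=(2\pi)^{-d}\sum_{e\in\{0,1\}^d}\|\partial^e\mathcal FF\|_2^2 .$$
In particular, $\|g\|_\varpi<\infty$ by (3). Part (i) follows from Minkowski's inequality and $\varpi(w+x)\le2^d\varpi(w)\varpi(x)$.

In (ii), the functions $\mathcal F\varphi(\cdot-\xi(k))$ have disjoint supports. On the support indexed by $k$, we have $|t_l|\ge2|\xi_l(k)|/3$. So (3) gives $|\partial^e\mathcal Fg|\le C\prod_l|\xi_l(k)|^{-\nu}$ there, for all $e\in\{0,1\}^d$. Leibniz's rule completes the proof. $\square$

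**Lemma 3.** *Let $f\ge f_*/2$ and $|m_0|,|m_1|\le(1\wedge s)/2$. Then $\chi^2(P_0,P_1)\le CT_1(f)^2$ in the binary model, and $\chi^2(P_0,P_1)\le C\big(\sum_{v\ge1}T_v(f)\big)^2$ in the Gaussian model.*

**Proof.** Since $f\ge c/\varpi$, we have $f*g\ge c/\varpi$. In the binary model, the densities are
$$p_i(w,\pm s)=\tfrac12\big((1\pm m_i/s)f\big)*g(w)\ge c/\varpi(w),$$
and the claim follows.

In the Gaussian model, let $\phi$ be the $\mathcal N(0,s^2)$ density. Then $p_1(w,y)\ge c\,\phi(y)e^{-|y|/s^2}/\varpi(w)$, and
$$(p_0-p_1)(w,y)=\sum_{v\ge1}\frac{(-1)^v\phi^{(v)}(y)}{v!}\,\big((m_0^v-m_1^v)f\big)*g(w).$$
Cauchy's estimate on a unit circle gives $|\phi^{(v)}(y)|/v!\le C\phi(y)e^{|y|/s^2}$, uniformly in $v$. Since $\int\phi(y)e^{3|y|/s^2}dy<\infty$, Minkowski's inequality yields the result. $\square$
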